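\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\TV}{d_{\mathrm{TV}}}

\numberwithin{equation}{section}
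\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{An Order Barrier for Koopman Inference of Reaction Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extended dynamic mode decomposition reduces pairs of molecular states,
observed a short time $h$ apart, to two moment matrices. Dendukuri and Petzold
showed that a matrix logarithm recovers reaction rates from these matrices with
bias of order $r+1$ or $r+2$ when the dictionary is closed to depth $r$ under
the reaction channels. We prove that the best order that depth $r$ can
guarantee is $2r$. A Hermite estimator attains it on every finite closed
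network whose species rows identify the rates. Conversely, for each $r$ we
construct a bimolecular network on which, near every positive rate vector and
full-support sampling law, two models have identical moment matrices and rates
a constant multiple of $h^{2r}$ apart. In this bound the sampling law is
unknown, and the base dictionary consists of the constant, the species, and the
propensities. On the same network, the minimax mean squared error among
functions of the two empirical matrices of $m$ independent pairs is of order
$m^{-4r/(4r+1)}$ at the best short interval. The logarithm has the optimal bias
order there exactly when $r\le2$. With $L$ generically spaced intervals, the
optimal order is $(L+1)(r+1)-2$.
\end{abstract}

\noindent\textbf{Key words.} Koopman operator, extended dynamic mode
decomposition, stochastic reaction network, order barrier, Hermite
interpolation, minimax lower bound

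\smallskip
\noindent\textbf{MSC codes.} 37M25, 60J27, 62C20, 65D05, 92C42

% =============================================================================
\section{Introduction}
\label{sec:intro}
% =============================================================================

A stochastic reaction network with known channels has a Koopman generator
\[
 \calA(c)=\sum_{k=1}^M c_k\calA_k
\]
that is linear in the unknown rates $c$. Suppose that the data are pairs of
states $(\bX(0),\bX(h))$ and that $\bX(0)$ has law $\mu$. Given a vector
$\bpsi$ of observables, extended dynamic mode decomposition
(EDMD)~\cite{williams} retains only the sample versions of
\begin{equation}\label{eq:intro_moments}
 \bG(0)=\E\bigl[\bpsi(\bX(0))\bpsi(\bX(0))^\top\bigr],\qquad
 \bG(h)=\E\bigl[\bpsi(\bX(h))\bpsi(\bX(0))^\top\bigr].
\end{equation}
These matrices can be small even when the Chemical Master Equation has too many
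states to enumerate. We ask how much accuracy in the rates is lost by this
reduction.

Dendukuri and Petzold~\cite{dp} read the rates from the species rows of
$h^{-1}\log(\bG(h)\bG(0)^{-1})$. Their dictionary of depth $r$ contains every
function obtained from a species count by at most $r$ channel operators
$\calA_k$. On a finite closed state space with a fixed full-support law $\mu$,
they prove that the resulting rates $c_h$ satisfy
\begin{equation}\label{eq:dp_order}
 c_h-c=O(h^{n_r}),\qquad
 n_r=\begin{cases}r+1,&r\text{ odd},\\ r+2,&r\text{ even}.\end{cases}
\end{equation}
Balancing this bias against the variance from $m$ pairs gives mean squared
errors of order $m^{-4/5}$ at depth one and $m^{-8/9}$ at depth two. Their
analysis concerns one function of the matrices~\eqref{eq:intro_moments}. It
leaves open whether another function, using the known reactions more fully,
could raise the order or remove the bias altogether.

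We show that the order can be raised to $2r$ and, in general, no further
(Theorems~\ref{thm:upper} and~\ref{thm:barrier}). We also show
that~\eqref{eq:dp_order} is sharp for the logarithm at every depth
(Proposition~\ref{prop:log}). Table~\ref{tab:orders} compares the two orders.
At depths one and two, which are the depths used in the trajectory experiments
of~\cite{dp}, the logarithm already has the best general order. At every greater
depth it does not, and at large depth it loses almost half of the available
order.

\begin{table}[htbp]
\centering
\caption{Orders that closure depth $r$ guarantees from one observation
interval. The last row gives the optimal exponent $a$ in the mean squared error
$m^{-a}$ for estimators based on the two EDMD matrices of independent pairs.}
\label{tab:orders}
\smallskip
\begin{tabular}{lcccccc}
\toprule
Depth $r$ & 1 & 2 & 3 & 4 & 5 & 6\\
\midrule
Bias order of the logarithm & 2 & 4 & 4 & 6 & 6 & 8\\
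Optimal bias order & 2 & 4 & 6 & 8 & 10 & 12\\
Optimal exponent & $4/5$ & $8/9$ & $12/13$ & $16/17$ & $20/21$ & $24/25$\\
\bottomrule
\end{tabular}
\end{table}

The lower bound comes from a network in which a degraded species is supplied by
two long conversion chains. Catalysts decide whether a molecule leaving a chain
is delivered or discarded. The dictionary records the correlation between a
catalyst and the last $r$ sites of its chain. By changing correlations with the
more remote sites, we create a perturbation of the supply shaped approximately
like $t^r(h-t)^r$. It leaves no trace in the last $r$ sites at either
observation time, and it exactly offsets a change of order $h^{2r}$ in the
degradation rates.

Equal population matrices do not by themselves give a statistical lower bound,
since the fluctuations of the empirical matrices could still distinguish the
models. We prove a total variation estimate that excludes this, uniformly in $m$
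and $h$. It yields the minimax rate $m^{-4r/(4r+1)}$
(Theorem~\ref{thm:minimax}). The upper and lower bounds are proved for $L$
observation intervals, with $2r$ replaced by
\begin{equation}\label{eq:p}
 p=(L+1)(r+1)-2.
\end{equation}
The lower bound holds for every spacing of the intervals. The upper bound needs
a nondegeneracy condition that holds for generic spacings, and always when $L=1$
or $r=1$.

The logarithm of an EDMD matrix was used for system identification by Mauroy and
Gon\c{c}alves~\cite{mauroy}. Sechi, Sikorski, and Weber~\cite{sechi} extrapolate
a generator from several intervals. Kessler~\cite{kessler} uses high-order
generator expansions to estimate diffusions, and Keller and Du~\cite{keller}
analyze multistep formulas for the discovery of deterministic dynamics. Our
estimator applies the classical Hermite--Obreshkov formulas~\cite{hnw} in the
same spirit. The formulas are not new. The main contribution is that their order
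limits every function of the EDMD matrices.

Earlier limits on Koopman inference have other causes. Zeng et
al.~\cite{zeng} study aliasing at long intervals on invariant observable spaces.
Kostic et al.~\cite{kostic} prove a minimax bound for learning the finite-time
operator over a nonparametric class. In our setting the interval is short and the
model is finite dimensional. Churilov~\cite{churilov} uses a hidden chain to
delay the return of unresolved information to any prescribed order, and recovers
a linear realization from a grid of intervals whose size grows with the hidden
dimension. Our chains have a related role, but they must make two mass-action
models agree exactly. Perturbations that vanish at the observation nodes, and the
Borsuk--Ulam theorem, are standard tools for lower bounds in approximation
theory~\cite{tww,dhm}.

Throughout, the reaction set is known, the state space is finite and closed, and
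the sampling law is unknown. The lower bounds use a network that depends on $r$
and $L$. They concern the depth-$r$ dictionary whose base consists of the
constant, all species, and all propensities. A particular network, or a larger
base, may permit a higher order.

% =============================================================================
\section{Reaction Networks and EDMD Moment Matrices}
\label{sec:setting}
% =============================================================================

We recall the dictionaries of~\cite{dp} and then define the class of estimators
to which the bounds apply.

\subsection{Reaction-generated dictionaries}

Consider $N$ species and $M$ mass-action channels. Channel $k$ has
stoichiometric vector $\bzeta_k$ and propensity $c_k\phi_k$. The state set
$\calX\subset\mathbb N_0^N$ is finite, and no enabled reaction leaves it. For
functions on $\calX$, put
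\[
 (\calA_kf)(\bx)=\phi_k(\bx)\bigl[f(\bx+\bzeta_k)-f(\bx)\bigr],\qquad
 \calK_t=e^{t\calA(c)}.
\]
Thus $(\calK_tf)(\bx)=\E[f(\bX(t))\mid\bX(0)=\bx]$. We also write $\bx$ for the
tuple of coordinate functions, on which operators act componentwise. For a signed
measure $\nu$ on $\calX$, we write $\nu(f)$ for the integral of $f$.

\begin{defn}[Depth-$r$ dictionary]\label{def:dictionary}
Let $\calF_0=\spn\{1,x_1,\dots,x_N,\phi_1,\dots,\phi_M\}$. For $r\ge1$, let
\[
 \calF_r=\calF_0+\spn\{\calA_{k_j}\cdots\calA_{k_1}x_s:
 1\le j\le r,\ 1\le k_1,\dots,k_j\le M,\ 1\le s\le N\}.
\]
An \emph{extraction map} for a space $\calF\supseteq\calF_r$ is a fixed linear
map $\calR:\calF^N\to\R^M$ such that $\calR(\calA(\theta)\bx)=\theta$ for all
$\theta\in\R^M$.
\end{defn}

An extraction map exists precisely when the species rows identify the rates, and
we assume this. By construction, $\calA(\theta)^j\bx\in\calF^N$ for every
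$\theta$ and every $j\le r$. One may also restrict $\bx$ to the species used by
$\calR$, as in~\cite{dp}. Section~\ref{sec:upper} is unchanged by this
restriction, and the lower bounds remain true because the dictionary becomes
smaller.

\subsection{Observations and estimators}

Fix nodes $0=\tau_0<\tau_1<\dots<\tau_L=1$ and put $t_l=\tau_lh$, where
$0<h\le1$. The setting of~\cite{dp} is $L=1$. The letter $p$ always denotes the
number~\eqref{eq:p}.

Let $\bpsi$ list a basis of $\calF$, let $\mu$ have full support, and let $P_\mu$
be the orthogonal projection onto $\calF$ in $L^2(\mu)$. With $\bG(t)$ as
in~\eqref{eq:intro_moments}, the matrix $\bK_t=\bG(t)\bG(0)^{-1}$ represents
$P_\mu\calK_t|_{\calF}$, with coefficients stored by row. We identify operators
on $\calF$ with these matrices.

For each $l=1,\dots,L$ we observe a batch of $m$ pairs $(\bX_i,\bX_i')$
distributed as $(\bX(0),\bX(t_l))$, with $\bX(0)\sim\mu$. All pairs are
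independent. Batch $l$ gives
\begin{equation}\label{eq:empirical}
 \widehat\bG_{0,l}=\frac1m\sum_{i=1}^m\bpsi(\bX_i)\bpsi(\bX_i)^\top,\qquad
 \widehat\bG_{1,l}=\frac1m\sum_{i=1}^m\bpsi(\bX_i')\bpsi(\bX_i)^\top,
\end{equation}
and $\widehat\bK_l=\widehat\bG_{1,l}\widehat\bG_{0,l}^{-1}$ when the inverse
exists. Let $\Theta\subset(0,\infty)^M$ be compact and convex, and let $\calM$ be
a compact set of full-support laws. We call a pair $(c,\mu)$ a \emph{model}.

\begin{defn}[EDMD estimator]\label{def:estimator}
An \emph{EDMD estimator} is any function $\widehat c$ of the
matrices~\eqref{eq:empirical}. It may use the network, the dictionary, the
intervals, $m$, $\Theta$, and $\calM$ in any way. The minimax risk is
\[
 \mathfrak R(h,m)=\inf_{\widehat c}\ \sup_{(c,\mu)\in\Theta\times\calM}
 \E_{c,\mu}|\widehat c-c|^2,
\]
where the infimum is over EDMD estimators and $|\cdot|$ is the Euclidean norm.
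\end{defn}

No continuity or computational restriction is imposed. The class includes
logarithms, regularized fits, extrapolation across intervals, and
simulation-based matching of the matrices. Below, $C$ denotes constants that do
not depend on $h$ or $m$.

% =============================================================================
\section{Raising the Order without Adding Observables}
\label{sec:upper}
% =============================================================================

The matrix $\bK_t$ determines the curve $t\mapsto P_\mu\calK_t\bx$ at time $t$.
Given the rates, depth-$r$ closure makes it determine the first $r$ derivatives
there as well. Hermite interpolation supplies one relation among these values and
derivatives, which we solve for the rates.

\subsection{A Hermite identity}

Let $\omega(t)=\prod_{l=0}^L(t-\tau_l)$. Repeat each node $r+1$ times, so that
there are $p+2$ nodes in all. The corresponding divided difference of a smooth
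function $u$ is
\[
 D[u]=\sum_{l=0}^L\sum_{j=0}^r b_{lj}u^{(j)}(\tau_l),\qquad
 b_{lj}=\frac1{j!}\operatorname*{Res}_{t=\tau_l}
 \frac{(t-\tau_l)^j}{\omega(t)^{r+1}}.
\]
The Hermite--Genocchi formula~\cite{deboor} gives
$|D[u]|\le\max_{[0,1]}|u^{(p+1)}|/(p+1)!$. Apply this to $u(t)=\calK_{th}\bx$ at
each state. Since $\calK_t$ contracts the maximum norm,
\begin{equation}\label{eq:hermite}
 \Bigl\|\sum_{l=0}^L\sum_{j=0}^r b_{lj}h^j\calK_{t_l}\calA(c)^j\bx\Bigr\|_\infty
 \le\frac{h^{p+1}}{(p+1)!}\,\|\calA(c)^{p+1}\bx\|_\infty.
\end{equation}
The leading sensitivity of this relation to the rates is proportional to
\[
 \beta=\sum_{l=0}^L b_{l1}.
\]

\begin{lemma}[Nondegenerate nodes]\label{lem:beta}
We have $\beta\ne0$ if $L=1$ or $r=1$. In the remaining cases, $\beta\ne0$
outside a proper algebraic set of nodes.
\end{lemma}

\begin{proof}
If $r=1$, then $b_{l1}=\omega'(\tau_l)^{-2}>0$. In general, $D[t]=0$ gives
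$\beta=-\sum_{l\ge1}\tau_lb_{l0}$. For $L=1$ this equals
$(-1)^{r+1}\binom{2r}{r}$. For $L\ge2$, let $\tau_1\to0$ with the other nodes
fixed. The terms with $l\ge2$ remain bounded, while $|\tau_1b_{10}|$ grows like
$\tau_1^{-2r}$. Hence the rational function $\beta$ is not identically zero.
\end{proof}

\subsection{The estimator and its error}

Assume $\beta\ne0$. For operators $K=(K_1,\dots,K_L)$ on $\calF$, with $K_0=I$,
define
\begin{equation}\label{eq:U}
 U(\theta;K)=-\frac1{\beta h}\,
 \calR\Bigl(\sum_{l=0}^L\sum_{j=0}^r b_{lj}h^jK_l\calA(\theta)^j\bx\Bigr).
\end{equation}
Only the dictionary coordinates of the functions in
Definition~\ref{def:dictionary} are needed to evaluate $U$. For $L=1$, the
equation $U=0$ reads
\[
 \calR\bigl(K_1\,Q_r(-h\calA(\theta))\bx-Q_r(h\calA(\theta))\bx\bigr)=0,
\]
where $Q_r(z)/Q_r(-z)$ is the diagonal Pad\'e approximant of degree $r$ to $e^z$.

The terms of~\eqref{eq:U} with $j=0$ do not depend on $\theta$. Those with $j=1$
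sum to
\[
 -\theta-\beta^{-1}\calR\Bigl(\sum_l b_{l1}(K_l-I)\calA(\theta)\bx\Bigr),
\]
and those with $j\ge2$ contain a factor $h$. If
$\max_l\|K_l-I\|\le\varrho\le1$, the map $\theta\mapsto\theta+U(\theta;K)$
therefore has Lipschitz constant at most $C(\varrho+h)$ on $\Theta$. Fix
$\varrho$ and $h_0$ so that this constant is at most $1/2$ for $h\le h_0$.
Decrease $h_0$ so that $\|\bK_t-I\|\le\varrho/2$ for all $t\le h_0$ and all models
in $\Theta\times\calM$.

\begin{defn}[Hermite estimator]
For $h\le h_0$ and $\max_l\|K_l-I\|\le\varrho$, let $\calH(K)$ be the unique
fixed point of the contraction
$\theta\mapsto\Pi_\Theta(\theta+U(\theta;K))$, where $\Pi_\Theta$ is the
Euclidean projection onto $\Theta$. Put
$\widehat c_{\rm H}=\calH(\widehat\bK_1,\dots,\widehat\bK_L)$ when this is
defined. Otherwise let $\widehat c_{\rm H}$ be a fixed element of $\Theta$.
\end{defn}

\begin{theorem}[Attainable order]\label{thm:upper}
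Let the state space be finite and closed, let $\calF\supseteq\calF_r$ have an
extraction map, and suppose that $\beta\ne0$. For all $h\le h_0$, $m\ge1$, and
$(c,\mu)\in\Theta\times\calM$,
\[
 |\calH(\bK_{t_1},\dots,\bK_{t_L})-c|\le Ch^p,\qquad
 \E|\widehat c_{\rm H}-c|^2\le C\Bigl(h^{2p}+\frac1{mh}\Bigr).
\]
In particular, one interval gives bias $O(h^{2r})$.
\end{theorem}

\begin{proof}
The projection $\Pi_\Theta$ is nonexpansive and fixes $c$. Hence
$|\calH(K)-c|\le\frac12|\calH(K)-c|+|U(c;K)|$, or
\begin{equation}\label{eq:fixed_point}
 |\calH(K)-c|\le2|U(c;K)|.
\end{equation}
For $K_l=\bK_{t_l}$ and $\theta=c$, the sum in~\eqref{eq:U} is the image under
$P_\mu$ of the sum in~\eqref{eq:hermite}. This proves the first bound.

For the second, write
\[
 \widehat\bK_l-\bK_{t_l}
 =\Bigl(\frac1m\sum_{i=1}^m
 \bigl[\bpsi(\bX_i')-\bK_{t_l}\bpsi(\bX_i)\bigr]\bpsi(\bX_i)^\top\Bigr)
 \widehat\bG_{0,l}^{-1}.
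\]
The summands are independent and have mean zero. Their second moments are $O(h)$,
because $\bX_i'\ne\bX_i$ with probability $O(h)$ and $\bK_{t_l}-I=O(h)$. Let
$\lambda>0$ be a lower bound for the eigenvalues of $\bG(0)$ over $\calM$, and let
$\mathcal E_0$ be the event that every $\widehat\bG_{0,l}$ has eigenvalues at
least $\lambda/2$. Chebyshev's inequality and the displayed identity give
\[
 \mathbb P(\mathcal E_0^c)\le\frac Cm,\qquad
 \E\bigl[\|\widehat\bK_l-\bK_{t_l}\|^2\,\mathbf 1_{\mathcal E_0}\bigr]
 \le\frac{Ch}m.
\]
Let $\mathcal E\subseteq\mathcal E_0$ be the event on which also
$\|\widehat\bK_l-\bK_{t_l}\|\le\varrho/2$ for every $l$. Then
$\mathbb P(\mathcal E^c)\le C/m$. On $\mathcal E$, \eqref{eq:U}
and~\eqref{eq:fixed_point} give
\[
 |\widehat c_{\rm H}-c|\le Ch^p+Ch^{-1}\max_l\|\widehat\bK_l-\bK_{t_l}\|.
\]
Off $\mathcal E$, the error is at most the diameter of $\Theta$. Squaring and
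taking expectations completes the proof.
\end{proof}

% =============================================================================
\section{Different Rates with the Same Moment Matrices}
\label{sec:barrier}
% =============================================================================

We now construct a network on which the order $p$ cannot be improved. We first
find signed populations of molecules that pass through a chain unnoticed at the
observation times. We then place one such population in the sampling law for each
test function, and use it to offset a change of rates.

\subsection{A bimolecular network}

\begin{defn}[The network $\calN_{r,L}$]\label{def:network}
The mobile species are $Y$ and $Z_{i,n}$, for $i=1,2$ and $0\le n\le p$. The
catalysts are $E_i^+,E_i^-$, for $i=1,2$, and $D_0,\dots,D_L$. The reactions are
\begin{align*}
 Z_{i,n}&\longrightarrow Z_{i,n-1}\quad(1\le n\le p),
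 &Z_{i,0}+E_i^+&\longrightarrow Y+E_i^+,\\
 Y+D_\sigma&\xrightarrow{\ \gamma_\sigma\ }D_\sigma\quad(0\le\sigma\le L),
 &Z_{i,0}+E_i^-&\longrightarrow E_i^-.
\end{align*}
Each reaction has its own rate. With lowercase letters for copy numbers, the
state set is defined by
\[
 y+\sum_{i,n}z_{i,n}\le2,\qquad e_i^++e_i^-\le1\quad(i=1,2),\qquad
 \sum_\sigma d_\sigma=1.
\]
\end{defn}

This set is finite and closed. The catalysts are constant along a trajectory but
vary between samples. Polynomials of degree at most two are uniquely determined
by arbitrary values on the lattice simplex of mobile counts. Thus the products
\begin{equation}\label{eq:basis}
 d_\sigma\,\kappa_1\kappa_2\,q,\qquad \kappa_i\in\{1,e_i^+,e_i^-\},
\end{equation}
where $q$ is a monomial of degree at most two in the mobile counts, form a basis
of all functions on $\calX$. The propensities are linearly independent and every
stoichiometric vector is nonzero, so an extraction map exists.

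With $i\in\{1,2\}$ and $\alpha\in\{+,-\}$, define
\begin{align*}
 \calB'&=\{1,y\}\cup\{e_i^\alpha z_{i,j}:0\le j<r\},\\
 \calB&=\calB'\cup\{e_i^\alpha\}\cup\{z_{i,n}:0\le n\le p\},\\
 \calV&=\spn\bigl(\calB\cup\{d_\sigma a:a\in\calB',\ 0\le\sigma\le L\}\bigr).
\end{align*}

\begin{lemma}[Reach of the dictionary]\label{lem:reach}
On $\calN_{r,L}$ we have $\calF_r\subseteq\calV$.
\end{lemma}

\begin{proof}
Each channel operator annihilates functions of the catalysts and commutes with
multiplication by them. It sends $z_{i,n}$ to a multiple of $z_{i,n}$ or
$z_{i,n+1}$, or, when $n=0$, of $e_i^\alpha z_{i,0}$. It sends $y$ to a multiple
of $d_\sigma y$ or $e_i^+z_{i,0}$. Let $\calV_j$ be spanned by all $z_{i,n}$, all
$d_\sigma y$, and the functions $d_\sigma e_i^\alpha z_{i,n}$ with $n<j$. Then
$\calA_k\calV_j\subseteq\calV_{j+1}$. The mobile counts lie in $\calV_0$ and the
propensities lie in $\calV_1$. Finally, $\calV$ contains $\calV_r$, the constant,
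and the catalyst counts.
\end{proof}

\subsection{Silent inputs}

Given the catalysts, the mobile molecules move independently. Fix a chain $i$ and
suppose that $E_i^\alpha$ is present. A molecule then moves through the sites
$n,n-1,\dots,0$ and leaves the chain. Regard it as entering a site $-1$, from
which it is removed at a rate $\gamma\ge0$. Let $P_t^{\alpha,\gamma}(n,j)$ be the
probability that a molecule starting at $n$ is at $j$ at time $t$. We suppress
$i$, and we omit $\gamma$ when $j\ge0$, since it then has no effect.

\begin{defn}[Inputs and outputs]
An \emph{input} to chain $i$ is a real array $w=(w_n^\alpha)$, with
$\alpha\in\{+,-\}$ and $r\le n\le p$. Its occupation, exit, and yield outputs are
\begin{gather*}
 \mathsf O_t^{\alpha,j}(w)=\sum_nw_n^\alpha P_t^\alpha(n,j)\quad(0\le j<r),\\
 \mathsf J_t(w)=\sum_{\alpha,n}w_n^\alpha P_t^{\alpha,0}(n,-1),\qquad
 \mathsf Y_t^\gamma(w)=\sum_nw_n^+P_t^{+,\gamma}(n,-1).
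\end{gather*}
The input is \emph{silent} if its occupation and exit outputs vanish at
$t_1,\dots,t_L$.
\end{defn}

All outputs vanish at $t=0$. The silent inputs form a vector space that does not
depend on $\gamma$.

\begin{lemma}[Silent inputs with prescribed yield]\label{lem:silent}
Fix positive rates for chain $i$ and a bounded range of $\gamma\ge0$. For all
sufficiently small $h$ and every $g\in\R^L$, there is a silent input $w$ with
\begin{equation}\label{eq:silent_bound}
 \mathsf Y_{t_l}^\gamma(w)=g_l\quad(1\le l\le L),\qquad
 |w_n^\alpha|\le Ch^{-n-1}|g|.
\end{equation}
It can be chosen linear in $g$ and continuous in $\gamma$. Its yields at
$t_1,\dots,t_L$ for any other removal rate are at most $C|g|$ in absolute value.
\end{lemma}

\begin{proof}
Fix $\alpha$ and $\gamma$, and consider the equations
\begin{equation}\label{eq:square}
 \sum_{n=r}^pw_nP_{t_l}^{\alpha,\gamma}(n,j)=g_l\,\mathbf 1_{\{j=-1\}},
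 \qquad 1\le l\le L,\quad -1\le j<r.
\end{equation}
This system is square, because $p-r+1=L(r+1)$. Let $\Lambda_n$ be the product of
the rates of the steps out of the sites $0,\dots,n$, and put $\Lambda_{-1}=1$.
For $n>j$,
\[
 P_t^{\alpha,\gamma}(n,j)
 =\frac{\Lambda_n}{\Lambda_j}\,\frac{t^{n-j}}{(n-j)!}\,\bigl(1+O(t)\bigr).
\]
Put $v_n=\Lambda_nh^{n+1}w_n$ and multiply equation $(l,j)$ by
$\Lambda_jh^{j+1}$. The system becomes
\[
 \sum_{n=r}^pv_n\Bigl(\frac{\tau_l^{n-j}}{(n-j)!}+O(h)\Bigr)
 =g_l\,\mathbf 1_{\{j=-1\}}.
\]
At $h=0$, the left side is $q^{(j+1)}(\tau_l)$, where
$q(t)=\sum_{n=r}^pv_nt^{n+1}/(n+1)!$. If all these values vanish, then $q$ has a
zero of order $r+1$ at each of $\tau_0,\dots,\tau_L$. This gives $p+2$ zeros of a
polynomial of degree at most $p+1$, so $v=0$. The scaled matrix therefore has a
uniformly bounded inverse for small $h$. Thus~\eqref{eq:square} has a unique
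solution, and $|w_n|\le Ch^{-n-1}|g|$.

Let $w^+$ be this solution for $\alpha=+$ and the given $\gamma$ and $g$. For
every removal rate, $P_t^{\alpha,\gamma}(n,-1)\le Ct^{n+1}$. This proves the last
assertion, and it shows that $g_l'=-\sum_nw_n^+P_{t_l}^{+,0}(n,-1)$ satisfies
$|g'|\le C|g|$. Let $w^-$ solve~\eqref{eq:square} for $\alpha=-$, removal rate
zero, and right side $g'$. Then $w=(w^+,w^-)$ is silent and
satisfies~\eqref{eq:silent_bound}. Linearity and continuity follow from the
uniqueness of the two solutions.
\end{proof}

\subsection{Placing the inputs in the sampling law}

An entry of $\bG(t)$ pairs a test function at time zero with an observable at
time $t$. A test function from one chain can detect inputs to that chain, so we
assign it an input to the other chain.

Divide the variables other than the $d_\sigma$ into three \emph{blocks}. Block
$i\in\{1,2\}$ consists of $e_i^\pm$ and the $z_{i,n}$, and the third block is
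$\{y\}$. Every nonconstant element of
\[
 \calU=\calB\cup\{e_i^\alpha z_{i,n}:r\le n\le p\}
\]
involves exactly one block. For $a\in\calB$, put $i(a)=2$ if $a$ involves block
$1$, and $i(a)=1$ otherwise.

Suppose that for each $\sigma$ and each $a\in\calB$ we are given an input
$w(\sigma,a)$ to chain $i(a)$, subject to
\begin{equation}\label{eq:zero_sum}
 \sum_{\sigma=0}^Lw(\sigma,1)=0.
\end{equation}
Define a signed measure $\nu$ by
\begin{equation}\label{eq:nu}
 \nu\bigl(d_\sigma\,a\,e_{i(a)}^\alpha z_{i(a),n}\bigr)=w_n^\alpha(\sigma,a),
 \qquad r\le n\le p,
\end{equation}
and by $\nu=0$ on all other elements of the basis~\eqref{eq:basis}. The functions
in~\eqref{eq:nu} belong to that basis, because $a$ does not involve block $i(a)$.
They are distinct. This is clear for a fixed value of $i(a)$, and an identity
$a\,e_1^\alpha z_{1,n}=a'e_2^{\alpha'}z_{2,n'}$ would force
$a=e_2^{\alpha'}z_{2,n'}\notin\calB$. Thus $\nu$ is well defined, depends linearly
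on the inputs, and has total mass zero.

Call a pair $(a,b)\in\calB^2$ \emph{exceptional} if
$\{a,b\}=\{e_1^\alpha,z_{1,n}\}$ for some $\alpha$ and some $n\ge r$. Neither
member of an exceptional pair lies in $\calB'$, and the $d_\sigma$ are conserved.
Hence, for a dictionary contained in $\calV$, every entry of $\bG(t)$ is a fixed
linear combination of
\begin{equation}\label{eq:entries}
 \mu(d_\sigma a\,\calK_tb)\ \text{ for nonexceptional }(a,b),\qquad
 \mu(a\,\calK_tb)\ \text{ for exceptional }(a,b).
\end{equation}
The next lemma gives the change in these numbers when $\nu$ is added to $\mu$.

\begin{lemma}[Effect on the moment matrices]\label{lem:effect}
For exceptional $(a,b)$ we have $\nu(a\,\calK_tb)=0$. For nonexceptional $(a,b)$
we have $\nu(d_\sigma a\,\calK_tb)=T_1+T_2$, where, with $i=i(a)$ and $j<r$,
\begin{align*}
 T_1&=\begin{cases}
 \mathsf Y_t^{\gamma_\sigma}(w(\sigma,a)),&b=y,\\
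 \mathsf O_t^{\alpha,j}(w(\sigma,a)),&b=e_i^\alpha z_{i,j},\\
 -\mathsf J_t(w(\sigma,a)),&b=z_{i,0},\\
 0,&\text{otherwise},
 \end{cases}\\[2pt]
 T_2&=\begin{cases}
 \mathsf Y_t^{\gamma_\sigma}(w(\sigma,1)),&a=e_1^+,\ b=y,\\
 \mathsf O_t^{\alpha,j}(w(\sigma,1)),
   &a=e_1^\alpha,\ b\in\{z_{1,j},e_1^\alpha z_{1,j}\},\\
 0,&\text{otherwise}.
 \end{cases}
\end{align*}
\end{lemma}

\begin{proof}
The operator $\calK_t$ fixes $1$ and $e_i^\alpha$, and it commutes with
multiplication by catalyst counts. For $j\ge1$, the function $\calK_tz_{i,j}$ is a
combination of the $z_{i,n}$, $n\ge j$, with coefficients independent of the
catalysts. Let $R_t(n)$ be the probability that a molecule starting at $n$ has
reached site $0$ by time $t$, which is also independent of the catalysts. Then
\begin{equation}\label{eq:evolution}
\begin{aligned}
 \calK_t(e_i^\alpha z_{i,j})&=\sum_nP_t^\alpha(n,j)\,e_i^\alpha z_{i,n},\\
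 \calK_tz_{i,0}&=\sum_nR_t(n)\,z_{i,n}
   -\sum_{\alpha,n}P_t^{\alpha,0}(n,-1)\,e_i^\alpha z_{i,n},\\
 d_\sigma\calK_ty&=d_\sigma\Bigl(e^{-\gamma_\sigma t}y
   +\sum_{i,n}P_t^{+,\gamma_\sigma}(n,-1)\,e_i^+z_{i,n}\Bigr).
\end{aligned}
\end{equation}
In every case, $d_\sigma\calK_tb$ is a combination of functions $d_\sigma u$ with
$u\in\calU$.

For $a\in\calB$ and $u\in\calU$, the product $d_\sigma au$ is zero or an element
of the basis~\eqref{eq:basis}. It can have nonzero integral only if
$au=a'e_{i(a')}^\alpha z_{i(a'),n}$ for some $a'\in\calB$ and $n\ge r$.

If $a'\ne1$, this product involves two blocks, so its factors $a$ and $u$ are
$a'$ and $e_{i(a')}^\alpha z_{i(a'),n}$ in some order. The latter function is not
in $\calB$, so $a=a'$. If $a'=1$, then $au=e_1^\alpha z_{1,n}$, and $a$ is $1$,
$e_1^\alpha$, or $z_{1,n}$. Altogether there are three cases:
\begin{enumerate}
\item[(i)] $u=e_{i(a)}^\alpha z_{i(a),n}$, with integral $w_n^\alpha(\sigma,a)$;
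\item[(ii)] $a=e_1^\alpha$ and $u\in\{z_{1,n},e_1^\alpha z_{1,n}\}$, with integral
$w_n^\alpha(\sigma,1)$;
\item[(iii)] $a=z_{1,n}$ and $u=e_1^\alpha$, with integral
$w_n^\alpha(\sigma,1)$.
\end{enumerate}
Case (iii) occurs only for $b=e_1^\alpha$, which makes the pair exceptional. For a
nonexceptional pair, substituting cases (i) and (ii) in~\eqref{eq:evolution} gives
$T_1$ and $T_2$. For $T_2$ we use
$e_1^\alpha\calK_tz_{1,j}=\calK_t(e_1^\alpha z_{1,j})$.

For an exceptional pair, $a\,\calK_tb$ is a combination of the functions
$e_1^\alpha z_{1,n}$, $n\ge r$, with constant coefficients. Each has integral
$\sum_\sigma w_n^\alpha(\sigma,1)$, which is zero by~\eqref{eq:zero_sum}.
\end{proof}

\subsection{The order barrier}

For $\Delta\in\R^{L+1}$, let $c+\Delta$ denote the rate vector obtained from $c$
by replacing each $\gamma_\sigma$ with $\gamma_\sigma+\Delta_\sigma$.

\begin{theorem}[Order barrier]\label{thm:barrier}
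Let $r,L\ge1$, and fix any nodes. On $\calN_{r,L}$, let $c$ be any positive rate
vector and $\mu$ any full-support law. There are $h_0,\kappa_0,C>0$ with the
following property. For every $0<h\le h_0$ and $0<\kappa\le\kappa_0$, there are a
vector $\Delta$ and full-support laws $\mu^+,\mu^-$ with
\[
 |\Delta|=\kappa h^p,\qquad \|\mu^\pm-\mu\|_\infty\le C\kappa,
\]
such that the models $(c+\Delta,\mu^+)$ and $(c-\Delta,\mu^-)$ have the same
matrices $\bG(0),\bG(t_1),\dots,\bG(t_L)$ for every dictionary contained in
$\calV$. In particular, this holds for $\calF_r$.
\end{theorem}

\begin{proof}
We first match all but $L$ of the numbers~\eqref{eq:entries} for an arbitrary
$\Delta$ on the sphere $|\Delta|=\kappa h^p$. Write $\calK_t^\Delta$ for the
semigroup with rates $c+\Delta$. It agrees with $\calK_t$ on every $b\in\calB$
other than $y$. Put
\[
 g_l(\sigma,a)=\mu\bigl(d_\sigma a\,(\calK_{t_l}-\calK_{t_l}^\Delta)y\bigr).
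\]
Duhamel's formula gives $|g(\sigma,a)|\le C|\Delta|h$.

We choose silent inputs by Lemma~\ref{lem:silent}, always measuring the yield of
$w(\sigma,a)$ with removal rate $\gamma_\sigma+\Delta_\sigma$. For
$\sigma=1,\dots,L$, let $w(\sigma,1)$ have yield $g(\sigma,1)$. Define $w(0,1)$
by~\eqref{eq:zero_sum}. This input is silent, and its yield is $O(|\Delta|h)$ by
the last assertion of Lemma~\ref{lem:silent}. Next, for every $\sigma$ and every
$a\notin\{1,e_1^+\}$, let $w(\sigma,a)$ have yield $g(\sigma,a)$. Finally, let
$w(\sigma,e_1^+)$ have yield $g(\sigma,e_1^+)$ minus the yield of $w(\sigma,1)$.

Let $\nu_\Delta$ be the measure~\eqref{eq:nu}. It depends continuously on
$\Delta$, and~\eqref{eq:silent_bound} gives
\[
 \|\nu_\Delta\|_\infty\le Ch^{-p-1}|\Delta|h=C\kappa.
\]
For small $\kappa_0$, the rates $c+\Delta$ are positive and $\mu+\nu_\Delta$ is a
full-support law.

Compare the numbers~\eqref{eq:entries} for $(c+\Delta,\mu+\nu_\Delta)$ and for
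$(c,\mu)$, using Lemma~\ref{lem:effect}. At $t=0$ they agree, because all outputs
vanish. At $t=t_l$ and for $b\ne y$ they agree, because the inputs are silent. For
$b=y$ and $(\sigma,a)\ne(0,1)$, our choice of yields gives
\[
 (\mu+\nu_\Delta)(d_\sigma a\,\calK_{t_l}^\Delta y)
 =\mu(d_\sigma a\,\calK_{t_l}^\Delta y)+g_l(\sigma,a)
 =\mu(d_\sigma a\,\calK_{t_l}y).
\]
The only numbers that can depend on $\Delta$ are therefore
\[
 \Phi(\Delta)=\bigl((\mu+\nu_\Delta)(d_0\,\calK_{t_l}^\Delta y)\bigr)_{l=1}^L.
\]
This is a continuous map from a sphere in $\R^{L+1}$ to $\R^L$. By the
Borsuk--Ulam theorem~\cite{matousek}, there is a point with
$\Phi(\Delta)=\Phi(-\Delta)$. Take $\mu^\pm=\mu+\nu_{\pm\Delta}$.
Lemma~\ref{lem:reach} gives the statement for $\calF_r$.
\end{proof}

The two laws depend on $h$, whereas~\eqref{eq:dp_order} concerns a fixed law. The
second part of the following corollary gives a barrier for fixed models as well.

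\begin{corollary}[No higher order]\label{cor:no_higher}
On $\calN_{r,L}$ with dictionary $\calF_r$, let $\Psi_h$ be any function of
$\bG(0),\bG(t_1),\dots,\bG(t_L)$ with values in $\R^M$.
\begin{enumerate}
\item[(a)] For every nonempty open set of models there is $\kappa>0$, independent
of $\Psi_h$, such that the supremum of $|\Psi_h-c|$ over the set is at least
$\kappa h^p$ for all small $h$.
\item[(b)] If each $\Psi_h$ is continuous, then the fixed models at which
$\Psi_h-c=O(h^q)$ for some $q>p$ form a meager set.
\end{enumerate}
\end{corollary}

\begin{proof}
For small $\kappa$, both models in Theorem~\ref{thm:barrier} lie in the open set.
They give the same value of $\Psi_h$, and their rates are $2\kappa h^p$ apart.
This proves (a). The set in (b) is contained in the union, over integers $k\ge1$,
of the closed sets on which $|\Psi_h-c|\le kh^{p+1/k}$ for all $h\le1/k$. By (a),
each has empty interior.
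\end{proof}

\subsection{Exact order of the logarithm}

For odd $r$, the leading coefficient in~\eqref{eq:dp_order} is identified
in~\cite{dp}, where the orders are also confirmed numerically for $r\le4$. The
measures~\eqref{eq:nu} show that the order $n_r$ is exact at every depth.

\begin{proposition}[Bias of the logarithm]\label{prop:log}
On $\calN_{r,1}$ with dictionary $\calF_r$ and any extraction map, let
$c_h=\calR(h^{-1}(\log\bK_h)\bx)$. Then $h^{-n_r}(c_h-c)$ has a nonzero limit as
$h\to0$ for all $(c,\mu)$ in an open dense set of models. Hence the logarithm
attains the optimal order $2r$ on this network if and only if $r\le2$.
\end{proposition}

\begin{proof}
Put $n=n_r$, so that $r<n\le2r=p$. By~\eqref{eq:dp_order}, the limit is the
coefficient of $h^n$ in the power series of $c_h$. This coefficient is a rational
function of $(c,\mu)$, so it suffices to find two models at which it differs.

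Set all rates equal to one and let $\mu$ be uniform. Put $v=(d_0-d_1)y$, so that
$\mu(v)=0$. Let $w^*$ be the input whose only nonzero entries are $w_n^\pm=\pm1$.
Its exit output is zero, its occupation outputs are $O(t^{n-r+1})$, and its yield
is $e^{-t}t^{n+1}/(n+1)!$. For a small $\varepsilon>0$, take
\[
 w(\sigma,a)=\varepsilon\bigl[\mu(d_\sigma av)
 -\mathbf 1_{\{a=e_1^+\}}\,\mu(d_\sigma v)\bigr]w^*.
\]
Condition~\eqref{eq:zero_sum} holds, and $\mu+\nu$ is a full-support law that does
not depend on $h$.

By Lemma~\ref{lem:effect}, the laws $\mu$ and $\mu+\nu$ have the same matrix
$\bG(0)$. Their projected operators are therefore $\bK_t$ and $\bK_t+\bE_t$, where
$\mu(\psi\,\bE_tf)=\nu(\psi\,\calK_tf)$ for $\psi,f\in\calF_r$. The same lemma
gives
\begin{equation}\label{eq:E}
 \|\bE_t\|=O(t^{n-r+1}),\qquad
 \bE_ty=\varepsilon\,e^{-t}\frac{t^{n+1}}{(n+1)!}\,v,
\end{equation}
and $\bE_tf=0$ for every other species count $f$. For the last assertion, $T_1$
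vanishes because the exit output is zero. The term $T_2$ occurs only with the test
function $e_1^\alpha$, where it is summed over $\sigma$ and cancels
by~\eqref{eq:zero_sum}.

Reading products as compositions of operators, the logarithm series gives
\begin{equation}\label{eq:log_difference}
 \log(\bK_h+\bE_h)-\log\bK_h
 =\sum_{k,k'\ge0}\frac{(-1)^{k+k'}}{k+k'+1}
 (\bK_h+\bE_h-I)^{k'}\,\bE_h\,(\bK_h-I)^k.
\end{equation}
Apply this to a species count $f$. Since $\bK_h-I=O(h)$, the terms with $k>r$ sum
to $O(h^{n+2})$ by~\eqref{eq:E}. Since $P_\mu$ fixes $\calA^jf$ for $j\le r$,
induction on $k$ gives
\[
 (\bK_h-I)^kf=\sum_{j=0}^r\bigl([z^j](e^z-1)^k\bigr)h^j\calA^jf+O(h^{r+1}),
\]
where $[z^j]$ extracts a Taylor coefficient. Moreover,
$\bE_t\calA^jf=\partial_t^j\bE_tf$ for $j\le r$. Thus
$\bE_h(\bK_h-I)^kf=O(h^{n+1})$, and the terms with $k'\ge1$ are also $O(h^{n+2})$.
For the remaining terms, we use
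\[
 \sum_{k\ge0}\frac{(-1)^k}{k+1}(e^z-1)^k=\frac z{e^z-1}
 =\sum_{j\ge0}\frac{B_j}{j!}z^j,
\]
where the $B_j$ are the Bernoulli numbers. The value
of~\eqref{eq:log_difference} at $f$ is then $O(h^{n+2})$ if $f\ne y$. At $f=y$ it
is
\[
 \varepsilon h^{n+1}v\sum_{j=0}^r\frac{B_j}{j!\,(n+1-j)!}+O(h^{n+2}).
\]
The same sum extended to $j=n$ is zero by the Bernoulli recurrence. For odd $r$,
the only additional term is $B_n/n!$. For even $r$, the one further term contains
$B_{r+1}=0$. The displayed sum is therefore $-B_n/n!$, which is nonzero because
$n$ is even.

Finally, the tuple with $v$ in the $y$ position and zeros elsewhere equals
$\calA(\theta)\bx$, where $\theta$ has $\gamma_0=-1$, $\gamma_1=1$, and no other
nonzero entry. Its image under $\calR$ is $\theta$. The two coefficients of $h^n$
differ by $-\varepsilon B_n\theta/n!\ne0$. The last statement follows because
$n_r=2r$ exactly when $r\le2$.
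\end{proof}

% =============================================================================
\section{The Barrier at Finite Sample Size}
\label{sec:minimax}
% =============================================================================

An EDMD estimator sees empirical matrices, whose entries are sums of lattice
random variables. We must show that these sums cannot separate the two models in
Theorem~\ref{thm:barrier}. Discrete normal approximations in total variation are
available for such sums~\cite{blx}. Here, however, the probabilities of different
pairs vanish at different powers of $h$, and we need a bound that is uniform in
these probabilities.

\subsection{Sums with equal means}

The next lemma combines the familiar smoothing of lattice sums by a Bernoulli
component with a theorem of Rockafellar~\cite{rockafellar}. An \emph{elementary
vector} of a subspace $W\subseteq\R^\Omega$ is a nonzero vector of $W$ with
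minimal support. There are finitely many up to scaling. Rockafellar's theorem
states that every $v\in W$ is a sum of at most $|\Omega|$ elementary vectors, each
of which has the sign of $v$ wherever it is nonzero.

\begin{lemma}[Matching means]\label{lem:tv}
Let $\Omega$ be finite and let $T:\Omega\to\Z^D$. There is a constant $C_T$ with
the following property. Suppose that two probability vectors $\pi,\pi'$ on
$\Omega$ satisfy
\[
 \E_\pi T=\E_{\pi'}T,\qquad
 |\pi(\xi)-\pi'(\xi)|\le\varepsilon\min\{\pi(\xi),\pi'(\xi)\}
 \quad(\xi\in\Omega).
\]
Then, for every $m\ge1$, the laws of $T(\xi_1)+\dots+T(\xi_m)$ under independent
sampling from $\pi$ and from $\pi'$ are within $C_T\varepsilon$ in total
variation.
\end{lemma}

\begin{proof}
We may assume $\varepsilon>0$. We work with finitely supported measures on $\Z^D$,
with convolution as product and the $\ell^1$ norm. Let $[a]$ be the unit mass at
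$a$. Put $v=\pi'-\pi$ and $\pi_s=\pi+sv$ for $0\le s\le1$, and let
$Q_s=\sum_\xi\pi_s(\xi)[T(\xi)]$. For $g\in\R^\Omega$, write
$\Gamma_g=\sum_\xi g(\xi)[T(\xi)]$. The two laws are $Q_0^m$ and $Q_1^m$, and
\begin{equation}\label{eq:derivative}
 \frac d{ds}Q_s^m=m\,\Gamma_v\,Q_s^{m-1}.
\end{equation}

The vector $v$ lies in the rational subspace
$W=\{g:\sum_\xi g(\xi)=0,\ \sum_\xi g(\xi)T(\xi)=0\}$. By Rockafellar's theorem,
$v$ is a sum of at most $|\Omega|$ terms $\lambda g$. Here $\lambda>0$, the vector
$g$ belongs to the finite set of primitive integer elementary vectors of $W$, and
$\lambda|g|\le|v|$ coordinatewise. Fix one term, and let $S$ be the support of
$g$. On $S$ we have $\lambda\le|v|\le\varepsilon\pi_s$. Hence
\begin{equation}\label{eq:rho}
 \pi_s(\xi)\ge\rho\coloneqq\lambda/\varepsilon\qquad(\xi\in S).
\end{equation}

\emph{Second differences.} Fix $\xi_0\in S$ and put $u_\xi=[T(\xi)-T(\xi_0)]$. Let
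$\mathcal I$ be the ideal generated by the elements $u_\xi-1$, $\xi\in S$. The
identity
\[
 uu'-1=(u-1)+(u'-1)+(u-1)(u'-1)
\]
shows that $u\mapsto u-1$ is a homomorphism from the group generated by the
$u_\xi$ to $\mathcal I/\mathcal I^2$. Since $g\in W$ has integer entries,
$\prod_\xi u_\xi^{g(\xi)}=1$. Therefore $\sum_\xi g(\xi)(u_\xi-1)\in\mathcal I^2$.
Multiplying by $[T(\xi_0)]$ and using $\sum_\xi g(\xi)=0$, we obtain
\begin{equation}\label{eq:second_difference}
 \Gamma_g=\sum_{\xi,\xi'\in S\setminus\{\xi_0\}}
 H_{\xi\xi'}\,(u_\xi-1)(u_{\xi'}-1).
\end{equation}
The measures $H_{\xi\xi'}$ can be fixed once for each $g$, so their norms are
bounded in terms of $T$ alone.

\emph{Smoothing.} Let $\xi\in S\setminus\{\xi_0\}$. By~\eqref{eq:rho}, the law
$Q_s$ is a mixture that gives weight $2\rho$ to the fair choice between $T(\xi)$
and $T(\xi_0)$. Among $k$ draws, the number $J$ of fair choices is binomial with
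parameters $k$ and $2\rho$. Unimodality of the binomial coefficients gives
\[
 \Bigl\|(u_\xi-1)\Bigl(\frac{1+u_\xi}2\Bigr)^j\Bigr\|
 \le2^{1-j}\binom j{\lfloor j/2\rfloor}\le\frac2{\sqrt{j+1}}.
\]
Since $\E(J+1)^{-1}\le1/(2\rho(k+1))$, conditioning on $J$ yields
\[
 \|(u_\xi-1)Q_s^k\|\le\Bigl(\frac2{\rho(k+1)}\Bigr)^{1/2}.
\]

Write $m-1=k+k'$ with $k+1\ge m/2$ and $k'+1\ge m/2$. Apply the last bound once to
each difference in~\eqref{eq:second_difference}. This gives
$\|\Gamma_gQ_s^{m-1}\|\le C/(\rho m)$, and hence
$m\lambda\|\Gamma_gQ_s^{m-1}\|\le C\varepsilon$, with $C$ depending only on $T$.
Summing over the terms $\lambda g$ and integrating~\eqref{eq:derivative} proves
the lemma.
\end{proof}

\subsection{Minimax error}

\begin{theorem}[Minimax risk of EDMD estimators]\label{thm:minimax}
Consider $\calN_{r,L}$ with dictionary $\calF_r$. Suppose that $\Theta$ has
nonempty interior and that $\calM$ has nonempty interior in the probability
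simplex. There are $h_0,C>0$ such that, for all $h\le h_0$ and $m\ge1$,
\[
 \mathfrak R(h,m)\ge C^{-1}\min\Bigl\{1,\ h^{2p}+\frac1{mh}\Bigr\}.
\]
If $\beta\ne0$, the Hermite estimator attains this bound up to a constant factor,
and
\[
 \inf_{0<h\le h_0}\mathfrak R(h,m)\asymp m^{-2p/(2p+1)}.
\]
For one observation interval, this rate is $m^{-4r/(4r+1)}$.
\end{theorem}

\begin{proof}
Fix an interior model $(c,\mu)$. We use Le Cam's two-point
argument~\cite{tsybakov}. Suppose that two models in $\Theta\times\calM$ have
rates $c\pm\Delta$ and give the matrices~\eqref{eq:empirical} laws $\mathbb Q^\pm$.
For every value of $\widehat c$, the two squared errors sum to at least
$2|\Delta|^2$. Hence
\begin{equation}\label{eq:lecam}
 \mathfrak R(h,m)\ge|\Delta|^2\bigl(1-\TV(\mathbb Q^+,\mathbb Q^-)\bigr).
\end{equation}

Given an initial state with $d_\sigma=1$, put
$\gamma^\pm=\gamma_\sigma\pm\Delta_\sigma$. The likelihood ratio of a path on
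$[0,t]$ under the two rate vectors is
\begin{equation}\label{eq:likelihood}
 \Bigl(\frac{\gamma^+}{\gamma^-}\Bigr)^{N_t}
 \exp\Bigl(-(\gamma^+-\gamma^-)\int_0^ty(u)\,du\Bigr),
\end{equation}
where $N_t$ counts the degradations of $Y$. Both $N_t$ and $y$ are at most two.
For small $\Delta$ and $t\le1$, the ratio is therefore $e^{O(|\Delta|)}$ on every
path.

\emph{The bias term.} Take the two models of Theorem~\ref{thm:barrier}, with
$\kappa$ so small that they lie in $\Theta\times\calM$. Let $\pi^\pm$ be their
laws for one pair in batch $l$, on $\Omega=\calX^2$. We have
$\mu^+/\mu^-=1+O(\kappa)$, so~\eqref{eq:likelihood} gives
$|\pi^+-\pi^-|\le C\kappa\min\{\pi^+,\pi^-\}$. Let $T(\bx,\bx')$ list the products
$\psi(\bx)\psi'(\bx)$ and $\psi(\bx)\psi'(\bx')$, where $\psi$ and $\psi'$ range
over the functions that span $\calV$ in its definition. This statistic is integer
valued and does not depend on $h$ or $m$. Its means agree under the two models,
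and its sum over batch $l$ determines $\widehat\bG_{0,l}$ and $\widehat\bG_{1,l}$.
Lemma~\ref{lem:tv} and the independence of the batches give
$\TV(\mathbb Q^+,\mathbb Q^-)\le C\kappa$. Fix $\kappa$ so that this is at most
$1/2$. Then~\eqref{eq:lecam} gives $\mathfrak R(h,m)\ge\kappa^2h^{2p}/2$.

\emph{The variance term.} Now use the same law $\mu$ in both models, and take
$|\Delta|=\kappa\min\{1,(mh)^{-1/2}\}$. By~\eqref{eq:likelihood}, the relative
entropy between the path laws on $[0,t_l]$ is
\[
 \E\int_0^{t_l}y(u)\Bigl(\gamma^+\log\frac{\gamma^+}{\gamma^-}
 -\gamma^++\gamma^-\Bigr)du\le Ch|\Delta|^2,
\]
where the expectation uses the rates $c+\Delta$. The relative entropy of all the
data is thus at most $CLmh|\Delta|^2\le CL\kappa^2$. For small $\kappa$, Pinsker's
inequality gives $\TV(\mathbb Q^+,\mathbb Q^-)\le1/2$. Hence
$\mathfrak R(h,m)\ge\frac12\kappa^2\min\{1,(mh)^{-1}\}$.

The larger of these two bounds gives the stated lower bound. The upper bound
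follows from Theorem~\ref{thm:upper} and the boundedness of $\Theta$. The two
terms balance at $h\asymp m^{-1/(2p+1)}$. For $L=1$ we have $p=2r$, and
$\beta\ne0$ by Lemma~\ref{lem:beta}.
\end{proof}

\begin{remark}[Where the information is lost]
The dictionary contains every species, so the evaluated observables determine the
observed states. From the individual pairs one can estimate the full transition
matrix $e^{h\calA}$. At a fixed small $h$, its logarithm recovers the rates with
error $O_{\mathbb P}(m^{-1/2})$. The slower rate in Theorem~\ref{thm:minimax} is
therefore caused by the summation in~\eqref{eq:empirical}.
\end{remark}

% =============================================================================
\section{Discussion and Conclusions}
\label{sec:discussion}
% =============================================================================

The bias found in~\cite{dp} has two sources. The gap between the orders $n_r$ and
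$2r$ is due to the logarithm. It disappears when the known channel operators are
used to solve a Hermite relation with the same fitted matrix. For $r\ge2$, depth
$r$ then gives the order for which the logarithm needs depth $2r-2$. The remaining
error of order $h^{2r}$ is due to the moment matrices themselves. On
$\calN_{r,1}$, no processing of those matrices removes it on any open set of
models.

In particular, the rates $m^{-4/5}$ and $m^{-8/9}$ obtained in~\cite{dp} at depths
one and two cannot be improved for general networks by any EDMD estimator. Each
further generic interval raises the optimal order by $r+1$, and each further level
of closure raises it by $L+1$. No fixed choice of the two guarantees the
parametric rate at short intervals, even for bimolecular networks on finite state
spaces.

\paragraph{Future work}
The lower bounds do not cover estimators that also retain the second moments of
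the final states, or that know the sampling law, for example through stationarity.
They also do not cover a base dictionary containing every quadratic monomial. We
have not determined the optimal orders in these settings. Our chains lengthen with
$r$, so the growth of the optimal order with depth on one fixed network with
unbounded copy numbers also remains open. The constants in
Theorem~\ref{thm:upper} depend on $r$ and $L$, and numerical work is needed to
find the sample sizes at which the higher order becomes useful.

\end{document}
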